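# Nearly minimax estimators for moment independent importance measures

Claude

*Autonomous unpublished manuscript*

## Abstract

Borgonovo's index measures the influence of a group of $k$ inputs on the output of a deterministic model with $d$ inputs. Derennes, Morio and Simatos estimate it from $N$ i.i.d. runs by importance sampling and prove strong consistency, without a rate. For a known input law, we correct their scheme with a control variate. With suitable tuning, the new estimator is strongly consistent whenever the group and the output have a joint density. Suppose that this density is $\beta$-Hölder, that the model is $\alpha$-Hölder on the unit cube, and that the input density is bounded below or $\alpha<d/2$. The mean error is then $O(N^{-\rho})$, with
$$\rho=\max\Big\{\frac{\beta}{2\beta+k+1},\ \frac{\beta(2\alpha+d)}{d(2\beta+k+3)}\Big\},$$
which can exceed $1/2$. Our main result is that, up to logarithmic factors, no estimator based on i.i.d. runs does better. This holds for uniform inputs, $k\le d-2$, $1\le\alpha\le\beta+1$ and large enough Hölder balls. We also show that the optimal exponent becomes $1/2+\beta/d$ when the runs may be chosen. Here the model is increasing in an input outside the group, and the other inputs and the output have a $\beta$-Hölder joint density.

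**Keywords:** Monte Carlo simulation, importance sampling, density-based sensitivity analysis, control variates, minimax rates.

## 1. Introduction

Safety studies often rest on a numerical model $Y=\Phi(X)$ whose input is random and whose runs are expensive. Global sensitivity analysis ranks the components of $X$ by their effect on $Y$. Variance-based indices see only one feature of the law of $Y$, whereas the index of Borgonovo [1] compares whole densities. It is correspondingly harder to estimate, and the natural question is how small the error can be made with $N$ calls to $\Phi$.

Several schemes use a single i.i.d. sample. They include the single-loop method of Wei et al. [2] and the partition estimators of [3, 4]. Ding and Li [5] study a kernel estimator of the same quantity under the name of copula correlation. Derennes, Morio and Simatos [6] observed that the single-loop method can be strongly biased, and proposed to integrate kernel density estimates (KDE) by importance sampling. They prove almost sure convergence as the importance sample size $N'$, and then $N$, tend to infinity. They also obtain a joint limit for twice differentiable densities, under further conditions on the sampling distribution, the tails and the growth of $N'$.

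All these estimators discard the inputs outside the group under study. Polynomial approximation improves on plug-in estimators of $L_1$ functionals [7, 8, 9], but only by logarithmic factors. Another approach is to replace $\Phi$ by a surrogate, as done for Borgonovo's index in [10] and for output densities in [11, 12]. Surrogates used as control variates are known to give optimal rates for integrals and moments [13, 14]. To our knowledge, the optimal rate for Borgonovo's index of a smooth model has not been determined.

The present paper determines it, up to logarithmic factors, under the assumptions summarized in the abstract. The upper bound for i.i.d. runs applies the control variate principle to the KDE, in the spirit of [15]. The main work is the lower bound. A lower bound for estimating the density would not suffice, because the index is a single number. Moreover the runs are noiseless, so a few clusters of nearby points could in principle reveal the local structure of the model and, through it, the index. We construct random smooth models for which this does not happen. The construction uses moment matching [7, 8] and the idea that an unresolved function acts as noise [16].

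Section 2 sets the notation, and Section 3 shows the limit of the estimators that discard the other inputs. Section 4 presents the new estimator, its consistency, its rate and the lower bound, and then treats chosen runs. Section 5 compares the rates and Section 6 concludes. The longer proofs are in the appendices.

## 2. Borgonovo's moment independent importance measure

Let $X=(X_1,\dots,X_d)$ have a known law $\mu$ on $[0,1]^d$, possibly with dependent components, and let $Y=\Phi(X)\in[0,1]$. We study the group $I=\{1,\dots,k\}$, with $1\le k\le d-1$, and put $D=k+1$. Throughout, $Z=(X_I,Y)$ has a density $f$, with marginals $f_{X_I}$ and $f_Y$. Borgonovo's index is
$$\delta=\tfrac12\,\|f-f_{X_I}\otimes f_Y\|_1 .$$
The cost of a method is its number of calls to $\Phi$. Simulating $X$ and evaluating $f_{X_I}$ are free.

**Remark 1.** The index is unchanged by increasing diffeomorphisms of each coordinate. For consistency, working on the unit cube is therefore no restriction. Smoothness assumptions refer to the transformed variables.

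For $s>0$, let $H^s(L)$ be the set of functions on a unit cube whose partial derivatives of order at most $\lceil s\rceil-1$ are bounded by $L$, those of order $\lceil s\rceil-1$ being Hölder with exponent $s-\lceil s\rceil+1$ and constant $L$. We consider the class of models
$$\mathcal C(\alpha,\beta,L)=\{\Phi\in H^\alpha(L):\ f\in H^\beta(L)\}$$
and the exponents
$$\rho_0=\frac{\beta}{2\beta+D},\qquad \rho_1=\frac{\beta(2\alpha+d)}{d(2\beta+D+2)},\qquad \rho=\max(\rho_0,\rho_1). \tag{1}$$

The letters $c,C$ denote positive constants that do not depend on $N$ or $\Phi$. The notation $L_0$ stands for a large enough constant depending on $d,k,\alpha,\beta$. All rate bounds are for $N$ large enough. In the lower bounds, estimators may be randomized and may know $\mu,\alpha,\beta$ and $L$.

## 3. Estimation of Borgonovo's indices from pairs

Let $X^1,\dots,X^N$ be i.i.d. with law $\mu$, and write $Y^j=\Phi(X^j)$ and $Z^j=(X_I^j,Y^j)$. The scheme of [6] builds KDEs of $f$ and $f_Y$ from the pairs $Z^j$. It then integrates the estimated difference $|f-f_{X_I}\otimes f_Y|$ by importance sampling. Like the schemes of [2, 3, 4, 5], it sees the runs only through the pairs.

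The next result, proved in Appendix A by the method of [7], bounds the accuracy of all such schemes.

**Proposition 2.** *Let $\mu$ be uniform, $0<\alpha\le\beta+1$ and $L\ge L_0$. Every estimator $\tilde\delta$ based on $Z^1,\dots,Z^N$ satisfies*
$$\sup_{\Phi\in\mathcal C(\alpha,\beta,L)}\mathbb E|\tilde\delta-\delta|\ \ge\ c\,N^{-\rho_0}/\ln N .$$

For one input and a twice differentiable density, no choice of kernel, bandwidth or sampling distribution can thus beat the exponent $1/3$ on this class.

## 4. Corrected importance sampling estimator

### 4.1. The estimator

Fix a Lipschitz function $\kappa$ on $\mathbb R$, supported in $[0,1]$, with $\int\kappa=1$ and $\int u^j\kappa(u)\,du=0$ for integers $1\le j<\beta$. Let $e(u)=1$ if $u\le1/2$ and $e(u)=-1$ otherwise. For $h\le1/2$ and $z\in[0,1]^D$, put
$$K_h(z,w)=\prod_{i=1}^D\frac1h\,\kappa\Big(e(z_i)\frac{w_i-z_i}{h}\Big),$$
and put $K_h(z,w)=0$ for other $z$. The signs keep the support of $K_h(z,\cdot)$ inside the cube. If $\Upsilon_h$ is the uniform density on $[-h,h]^D$ and $B=(2\|\kappa\|_\infty)^D$, then
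$$|K_h(z,w)|\le B\,\Upsilon_h(z-w). \tag{2}$$

**Step CV1.** Generate the $N$ runs $(X^j,Y^j)$. From the first $n=\lfloor N/2\rfloor$ of them, build a measurable surrogate $\hat\Phi:[0,1]^d\to[0,1]$.

**Step CV2.** Generate $N''$ further inputs $\tilde X^l$ with law $\mu$. Put $\tilde Z^l=(\tilde X_I^l,\hat\Phi(\tilde X^l))$ and $\hat Z^j=(X_I^j,\hat\Phi(X^j))$. Estimate $f$ by
$$\hat f(z)=\frac1{N''}\sum_{l=1}^{N''}K_h(z,\tilde Z^l)+\frac1{N-n}\sum_{j>n}\big[K_h(z,Z^j)-K_h(z,\hat Z^j)\big].$$
Let $\hat f_Y$ be the integral of $\hat f$ in its first $k$ variables, and let $\hat s=\hat f-f_{X_I}\otimes\hat f_Y$.

**Step CV3.** Define the probability density
$$g_0(z)=\frac1{3N''}\sum_l\Upsilon_h(z-\tilde Z^l)+\frac1{3(N-n)}\sum_{j>n}\big[\Upsilon_h(z-Z^j)+\Upsilon_h(z-\hat Z^j)\big].$$
Let $g_{0,Y}$ be its last marginal, and let $g=\frac12(g_0+f_{X_I}\otimes g_{0,Y})$. Draw $U^1,\dots,U^{N'}$ i.i.d. from the mixture $g$ and set
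$$\hat\delta=\frac1{2N'}\sum_{l=1}^{N'}\frac{|\hat s(U^l)|}{g(U^l)} .$$

As in [6], the same $N$ calls serve for all the indices, and the inputs may be correlated. Increasing $N'$ or $N''$ requires no further call.

### 4.2. Theoretical properties of $\hat\delta$

Write $f_h(z)=\int K_h(z,w)f(w)\,dw$ and $\varepsilon_N^2=\mathbb E(\hat\Phi(X)-\Phi(X))^2$, where $X$ is independent of the sample.

**Proposition 3.** *For every input law, every model such that $Z$ has a density, and every surrogate,*
$$\mathbb E|\hat\delta-\delta|\le\|f_h-f\|_1+C\left(\frac{\min(1,\varepsilon_N/h)}{\sqrt{Nh^D}}+\frac1{\sqrt{N''h^D}}+\frac1{\sqrt{N'}}\right). \tag{3}$$
*If $h\to0$, $Nh^D\to\infty$, $N''\ge N$ and $N'\to\infty$, then $\hat\delta\to\delta$ in $L_1$. If moreover $N'/\ln N\to\infty$, the convergence is almost sure.*

*Proof.* Let $\hat\Delta=\frac12\|\hat s\|_1$. The triangle inequality gives $|\hat\Delta-\delta|\le\|\hat f-f\|_1$. By (2), $|\hat s|\le6Bg$. Given Steps CV1 and CV2, $\hat\delta$ is thus an average of i.i.d. variables in $[0,3B]$ with mean $\hat\Delta$. This yields the last term of (3).

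Now condition on the first $n$ runs. The mean of $\hat f$ is $f_h$, and its two sums are independent. Since $\kappa$ is bounded and Lipschitz,
$$\int K_h(z,w)^2dz\le Ch^{-D},\qquad \int\big|K_h(z,(x_I,y))-K_h(z,(x_I,y'))\big|^2dz\le Ch^{-D}\min\Big(1,\frac{|y-y'|^2}{h^2}\Big).$$
We bound $\|\hat f-f_h\|_1$ by the $L_2$ norm on the cube, integrate the variances, and average over the first $n$ runs. This proves (3).

On each of the $2^D$ subcubes where the signs $e(z_i)$ are constant, $f_h$ is the convolution of $f$ with an approximate identity. Hence $\|f_h-f\|_1\to0$, and convergence in $L_1$ follows.

Given the first $n$ runs, $\|\hat f-f_h\|_1$ has mean at most $C(Nh^D)^{-1/2}$. Its bounded differences are $4B/(N-n)$ in each remaining run and $2B/N''$ in each $\tilde X^l$. By McDiarmid's inequality, it exceeds its conditional mean by $t$ with probability at most $e^{-cNt^2}$. Hoeffding's inequality gives $\mathbb P(|\hat\delta-\hat\Delta|>t)\le2e^{-cN't^2}$. The Borel–Cantelli lemma concludes the proof. ∎

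Compared with the joint limits of [6], no smoothness or moment condition is needed, and $N'$ has no upper limit. Almost sure convergence requires $N'\gg\ln N$, which costs no call.

To obtain a rate we use the following surrogate, an instance of the minimal formulas of [17]. For $x\in[0,1]^d$, solve the linear program
$$\mathcal R(x)=\min\Big\{\sum_{j\le n}|c_j|\,|X^j-x|^\alpha:\ \sum_{j\le n}c_j\pi(X^j)=\pi(x)\text{ for all polynomials }\pi\text{ of degree}<\alpha\Big\}. \tag{4}$$
Take the first optimal basic solution in a fixed order, and let $\hat\Phi(x)$ be $\sum_jc_jY^j$ clipped to $[0,1]$. If the program is infeasible, put $\mathcal R(x)=\infty$ and $\hat\Phi(x)=0$. We assume that
$$\mu\text{ has a density bounded below by a positive constant on }[0,1]^d,\quad\text{or}\quad\alpha<d/2. \tag{A1}$$

**Lemma 4.** *Under (A1), $\varepsilon_N\le CN^{-\alpha/d}$ for every $\Phi\in H^\alpha(L)$.*

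For uniform points this rate is known [18]. A proof covering both cases is given in Appendix B.

**Theorem 5.** *Let $\alpha,\beta>0$ and assume (A1). Use the surrogate (4), with $h=N^{-\rho/\beta}$, $N'\ge h^{-2\beta}$ and $N''\ge h^{-2\beta-D}$. Then*
$$\sup_{\Phi\in\mathcal C(\alpha,\beta,L)}\mathbb E|\hat\delta-\delta|\le CN^{-\rho}.$$

*Proof.* Taylor's formula gives $\|f_h-f\|_1\le Ch^\beta$, and the last two terms of (3) are $O(h^\beta)$. If $\rho=\rho_0$, the remaining term is at most $C(Nh^D)^{-1/2}=Ch^\beta$. If $\rho=\rho_1$, Lemma 4 bounds it by $CN^{-1/2-\alpha/d}h^{-1-D/2}=Ch^\beta$. ∎

### 4.3. Optimality

Our main result, proved in Appendix C, is that the exponent $\rho$ cannot be improved.

**Theorem 6.** *Assume that:*

1. *$\mu$ is uniform and $k\le d-2$;*
2. *$1\le\alpha\le\beta+1$ and $L\ge L_0$.*

*Then every estimator $\tilde\delta$ based on the complete i.i.d. runs $(X^j,Y^j)_{j\le N}$ satisfies*
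$$\sup_{\Phi\in\mathcal C(\alpha,\beta,L)}\mathbb E|\tilde\delta-\delta|\ \ge\ c\,N^{-\rho}(\ln N)^{-2-\alpha/d}.$$

The upper end $\alpha=\beta+1$ is the natural relation for a model with a nonvanishing partial derivative, since the change of variables formula loses one derivative.

### 4.4. Chosen runs

The i.i.d. design is itself a limitation. Write $x=(x',x_d)$ and $X'=(X_1,\dots,X_{d-1})$. Let $\mathcal M(\beta,L)$ be the class of continuous models that are strictly increasing in $x_d$ and for which $(X',Y)$ has a density $q\in H^\beta(L)$.

**Theorem 7.** *Let $\beta>0$ and let $\mu$ have a continuous density bounded by $L$. There is a randomized algorithm $\hat\delta^{\rm ch}$, making at most $N$ adaptively chosen calls, such that*
$$\sup_{\Phi\in\mathcal M(\beta,L)}\mathbb E|\hat\delta^{\rm ch}-\delta|\le CN^{-1/2-\beta/d}(\ln N)^{3/2+2\beta/d}.$$
*If $\mu$ is uniform and $L\ge L_0$, every randomized adaptive algorithm making at most $N$ calls has maximal mean error at least $cN^{-1/2-\beta/d}$, already on $\mathcal M(\beta,L)\cap H^{\beta+1}(L)$.*

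The proof is in Appendix D. The algorithm evaluates $q$ by bisection and then applies multilevel Monte Carlo for nested expectations [19]. The lower bound uses Bakhvalov's argument [13].

## 5. Comparison of the rates

By (1), $\rho>\rho_0$ exactly when $\alpha>d/(2\beta+k+1)$, and $\rho>1/2$ exactly when $4\alpha\beta>d(k+3)$. The three kinds of information can be compared on a single class.

**Corollary 8.** *Let $\mu$ be uniform, $k\le d-2$, $\alpha=\beta+1$ and $L\ge L_0$. On $\mathcal M(\beta,L)\cap H^{\beta+1}(L)$, the minimax mean error is, up to powers of $\ln N$,*

- *$N^{-\rho_0}$ from $N$ i.i.d. pairs;*
- *$N^{-\rho}$ from $N$ complete i.i.d. runs;*
- *$N^{-1/2-\beta/d}$ from $N$ chosen runs.*

*Proof.* The density $f$ is an integral of $q$, so this class is contained in $\mathcal C(\beta+1,\beta,L)$. The upper bounds follow from (3) with a constant surrogate and $h=N^{-\rho_0/\beta}$, from Theorem 5, and from Theorem 7. When $\alpha=\beta+1$, all the models built in Appendices A, C and D belong to the class. ∎

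**Table 1.** Optimal exponents for one input ($k=1$), with $\beta=2$ and $\alpha=3$.

| $d$ | 3 | 4 | 6 | 10 | 18 |
|---|---|---|---|---|---|
| Pairs (information used in [2–6]) | 1/3 | 1/3 | 1/3 | 1/3 | 1/3 |
| Complete i.i.d. runs | 3/4 | 5/8 | 1/2 | 2/5 | 1/3 |
| Chosen runs | 7/6 | 1 | 5/6 | 7/10 | 11/18 |

## 6. Conclusion

A control variate makes the importance sampling scheme of [6] nearly minimax under the assumptions of Theorem 6, with the same $N$ runs. It remains strongly consistent without any smoothness. Several questions are left open. The upper and lower bounds differ by logarithmic factors, and the tuning uses $\alpha$ and $\beta$. Theorem 6 does not cover $\alpha<1$, $\alpha>\beta+1$ or $k=d-1$. Finally, we count only calls to $\Phi$ and have not optimized the auxiliary computations.

## Appendix A. Proof of Proposition 2

We first collect tools that also serve in Appendices C and D. Let $\mu$ be uniform and $\Lambda=\ln N$. Write $x'=(x_I,t)$ with $t\in[0,1]^{d-D}$, and $z=(x_I,y)$.

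*Models defined by their inverse.* Let $\Psi$ be smooth on $[0,1]^d$, with $\Psi(x',0)=0$, $\Psi(x',1)=1$ and $\partial_y\Psi\ge1/2$. Define $\Phi$ by $\Psi(x',\Phi(x))=x_d$. Then $(X',Y)$ has density $\partial_y\Psi$, so that
$$f(z)=\int\partial_y\Psi(x_I,t,y)\,dt. \tag{A.1}$$
We use two standard facts.

- If the derivatives of order $j$ of a smooth function are $O(b^{s-j})$ for $0\le j\le\lceil s\rceil$, where $b\le1$, then the function is in $H^s(C)$.
- If $s\ge1$ and $\Psi\in H^s(C)$, then $\Phi\in H^s(C')$. This follows by differentiating the relation that defines $\Phi$.

*Bins.* Let $1/(2h)$ be an integer. Cut $[1/4,3/4]^D$ into $R=(2h)^{-D}$ cubes of side $h$, called bins. Fix a smooth $\psi\not\equiv0$ with compact support in $(0,1)^D$, whose integral in the first variable vanishes identically. Let $\psi_r$ be its copy translated and rescaled to bin $r$, with the same supremum. If $f=1+a\sum_r\vartheta_r\partial_y\psi_r$, both marginals are uniform and
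$$\delta=c_\psi\,\frac ah\cdot\frac1R\sum_r|\vartheta_r|,\qquad c_\psi=2^{-D-1}\|\partial_D\psi\|_1>0. \tag{A.2}$$

*Priors.* The following result is Lemma 1 of [8], combined with Bernstein's theorem on the polynomial approximation of $|\theta|$.

**Theorem 9** ([8]). *There is $c>0$ such that, for every even $m\ge2$, there are probability measures $\nu_0,\nu_1$ on $[-1,1]$ with equal moments up to order $m$ and $\int|\theta|\,d\nu_1-\int|\theta|\,d\nu_0\ge c/m$.*

We take $m=2\lceil5\Lambda\rceil$. Under hypothesis $i\in\{0,1\}$, the variables $\theta_1,\dots,\theta_R$ are i.i.d. with law $\nu_i$.

**Lemma 10.** *Let $R\le N$. Consider an observation made of side information $\mathcal F$ and finitely many blocks. Assume that:*

1. *$\mathcal F$ is independent of $\theta$ and has the same law under both hypotheses;*
2. *given $(\mathcal F,\theta)$ the blocks are independent, and each is attached to a bin $r$ and has density $1+\theta_r\lambda$ with respect to a probability measure $\Pi$, where $r,\lambda,\Pi$ are determined by $\mathcal F$ and $\int\lambda\,d\Pi=0$;*
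3. *for each $r$, the sum $v_r$ of $\int\lambda^2d\Pi$ over the blocks attached to $r$ is a sum of independent $[0,1]$-valued random variables, and $\mathbb Ev_r\le C$.*

*Then the total variation distance between the two laws of the observation tends to $0$.*

*Proof.* We have $\mathbb Ee^{v_r}\le\exp((e-1)\mathbb Ev_r)\le C$. Hence $\max_rv_r\le2\Lambda$ with probability at least $1-CRN^{-2}$. Condition on $\mathcal F$ in this event.

Under hypothesis $i$, the blocks of bin $r$ have joint density $\ell_i=\int\prod(1+\theta\lambda)\,d\nu_i(\theta)$ with respect to the product of their measures $\Pi$. Expand the product. Products of the $\lambda$'s over distinct sets of blocks are orthogonal, and those with at most $m$ factors cancel in $\ell_1-\ell_0$. Therefore
$$\|\ell_1-\ell_0\|_2^2\le4\sum_{j>m}\frac{v_r^j}{j!}\le4e^{-m}\exp(e\,v_r)\le4N^{-4}.$$
The bins are conditionally independent, so the conditional total variation distance is at most $RN^{-2}$. ∎

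We also use the usual reduction to testing. Suppose that the total variation distance between the laws of the data tends to $0$. Suppose also that $\delta=\delta_i+o_{\mathbb P}(\Delta)$ under hypothesis $i$, where $\delta_1-\delta_0\ge\Delta$ are deterministic. Then the maximal mean error of any estimator is at least $c\Delta$. Otherwise, comparing the estimator with $(\delta_0+\delta_1)/2$ would distinguish the two hypotheses.

*Proof of Proposition 2.* Take $h\asymp N^{-1/(2\beta+D)}$, $a=h^{\beta+1}$ and $\Psi=y+a\sum_r\theta_r\psi_r(z)$. Then $\Psi\in H^{\beta+1}(C)$, so $\Phi\in\mathcal C(\alpha,\beta,L_0)$. Moreover $f=1+a\sum_r\theta_r\partial_y\psi_r$.

Let $\mathcal F$ record the bin of each $Z^j$, or $Z^j$ itself if it lies in no bin. Each bin has probability $h^D$, whatever $\theta$. Each $Z^j$ in bin $r$ is a block, with $\Pi$ uniform on the bin and $\lambda=a\,\partial_y\psi_r=O(h^\beta)$. Thus $\mathbb Ev_r\le CNh^{D+2\beta}\le C$, and Lemma 10 applies. Since $R^{-1/2}=o(1/\Lambda)$, formula (A.2) and Theorem 9 allow $\Delta=ch^\beta/\Lambda$. ∎

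## Appendix B. Proof of Lemma 4

Expand $\Phi$ at $x$ to order $\lceil\alpha\rceil-1$ and use the constraint in (4). This gives $|\hat\Phi(x)-\Phi(x)|\le C\min(1,\mathcal R(x))$, so
$$\varepsilon_N^2\le C\int_0^1t\,\mathbb P(\mathcal R(X)>t)\,dt. \tag{B.1}$$
Let $\ell$ be the dimension of the space of polynomials of degree less than $\alpha$. Partition $[0,1]^d$ into dyadic cubes of side $b$.

Suppose first that the density of $\mu$ is bounded below. Choose $\ell$ interior points of the unit cube that are unisolvent for these polynomials. By continuity they have disjoint neighborhoods with the following property: any choice of one point in each reproduces polynomial values at every point of the cube, with uniformly bounded coefficients. Rescale these neighborhoods to the dyadic cube containing $x$. If each contains a sample point, then $\mathcal R(x)\le Cb^\alpha$. Hence $\mathbb P(\mathcal R(X)>t)\le\ell\exp(-cnt^{d/\alpha})$ for $t\le1$, and (B.1) gives the result.

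Now let $\mu$ be arbitrary and $\alpha<d/2$. Regard $X$ as an $(n+1)$th sample point. In each dyadic cube, consider the vectors of monomials of degree less than $\alpha$ evaluated at the sample points. Select among them a basis of their span with maximal volume. By Cramer's rule, every other vector is a combination of these at most $\ell$ vectors, with coefficients in $[-1,1]$.

Thus, for all but $\ell b^{-d}$ of the $n+1$ points, the program (4) built on the other $n$ points has value at most $\ell(\sqrt d\,b)^\alpha$. Exchangeability gives $\mathbb P(\mathcal R(X)>t)\le\min(1,Ct^{-d/\alpha}/n)$ for $t\le1$. Since $d/\alpha>2$, the integral in (B.1) is $O(n^{-2\alpha/d})$. ∎

## Appendix C. Proof of Theorem 6

We keep the notation of Appendix A. The random model has two parts. A signal determines $\delta$. A larger Gaussian perturbation hides the signal from the runs while leaving $f$ exactly unchanged.

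**Step 1: scales.** Choose $h\asymp N^{-\rho/\beta}$ with $1/(2h)$ an integer, and $b\asymp(N\Lambda)^{-1/d}$ with $1/b$ a multiple of $2^{D+1}$. Put
$$\sigma=\frac{\min(b^\alpha,h)}{\Lambda},\qquad a=h^{\beta+1}\Lambda^{-1-\alpha/d},\qquad\tau=\frac{\sigma^2}{a^2}.$$
Since $\rho\ge\rho_0$ and $\rho\ge\rho_1$,
$$\frac{Nh^D}{\tau}\le CNh^{2\beta+D+2}\max(N^{2\alpha/d},h^{-2})\le C. \tag{C.1}$$
The assumptions give $\alpha D<d(\beta+1)$, which implies $\rho D/\beta<1$. Hence $Nh^D\to\infty$. It follows that $R\le N$, that $\tau\to\infty$ and that $a=o(\sigma)$. Also $\ln\tau\le C\Lambda$, and $\sigma\le\min(b,h)/\Lambda$ because $\alpha\ge1$.

**Step 2: the random model.** The variable $t$ has $d-D\ge1$ coordinates. Cut the half $\{t_1\le1/2\}$ of its range into cubes $Q$ of side $b$. Arrange these cubes in $M=b^{-(d-D)}2^{-D-1}$ groups $G$ of size $2^D$. Within each group, give each label $\iota\in\{0,1\}^D$ to exactly one cube.

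Above a cube $Q$ with label $\iota$, consider the sets
$$A=\big\{(x',y):\ t\in Q,\ z\in b(\mathbf n+\iota/2)+[-b/2,b/2]^D\big\},\qquad\mathbf n\in\mathbb Z^D .$$
Those contained in $[0,1]^d$ are called cells. They have disjoint interiors. In a cell we use centered and rescaled coordinates $u=(u',u_d)\in[-1/2,1/2]^d$.

Fix two smooth functions on $\mathbb R$ with values in $[0,1]$:

- $\varphi$ has compact support in $(-1/2,1/2)$ and equals $1$ on $[-0.45,0.45]$;
- $\chi$ is supported in $[-0.3,0.3]$ and satisfies $\sum_{j\in\mathbb Z}\chi(\cdot-j/2)=1$, so that $\int\chi=1/2$.

Let $\varphi_A=\prod_i\varphi(u_i)$ and $\chi_A=\prod_i\chi(u_i)$ on $A$, extended by zero. Let $w_G$ be the sum of $\chi_A$ over the cells above the cubes of $G$. Every label occurs once in $G$, so
$$\int w_G(x_I,t,y)\,dt=(b/2)^{d-D}=\frac{2^{-d-1}}{M}\qquad\text{for }z\in[1/4,3/4]^D. \tag{C.2}$$

Given $\theta$, let $\omega_{r,G}\in\{-1,1\}$ be independent with means $\theta_r$. The signal is
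$$S(x',y)=a\sum_{r,G}\omega_{r,G}\,\psi_r(z)\,w_G(x',y).$$
Independently, take i.i.d. standard Gaussian variables $\xi_{A,\gamma}$, indexed by cells $A$ and multi-indices $\gamma\in\mathbb N^{d-1}$. Put
$$F_A(u')=\sum_\gamma\xi_{A,\gamma}(u')^\gamma,\qquad\eta^+=\sigma\sum_A\varphi_AF_A .$$
Let $*$ denote the reflection $t_1\mapsto1-t_1$, and let $\eta=\eta^+-\eta^+\circ*$. Then $\int\eta\,dt=0$. Finally, set
$$\Psi(x',y)=y+S(x',y)+\eta(x',y).$$

**Step 3: smoothness and value of the index.** On $[-1/2,1/2]^{d-1}$, the derivatives of $F_A$ up to order $\lceil\alpha\rceil$ are bounded by
$$C\sum_\gamma(1+|\gamma|)^{\lceil\alpha\rceil}2^{-|\gamma|}|\xi_{A,\gamma}|.$$
This variable has Gaussian tails, and there are $O(N\Lambda)$ cells. So all these derivatives are at most $C\sqrt\Lambda$ on an event $\mathcal E$ whose probability tends to $1$.

On $\mathcal E$, the derivatives of $\eta$ of order $j\le\lceil\alpha\rceil$ are $O(\Lambda^{-1/2}b^{\alpha-j})$. We have $a\le h^\alpha/\Lambda$ and $a\le\sigma\le b^\alpha/\Lambda$, so those of $S$ are $O(\Lambda^{-1}\min(b,h)^{\alpha-j})$. Therefore $\Psi\in H^\alpha(C)$, and
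$$|S|+|\eta|=o(b),\qquad|\partial_yS|+|\partial_y\eta|=o(1).$$
Both $S$ and $\eta$ vanish at $y=0$ and $y=1$. Thus $\Psi$ defines a model $\Phi\in H^\alpha(L_0)$. Outside $\mathcal E$ we take $\Phi(x)=x_d$.

On $\mathcal E$, (A.1) and (C.2) give
$$f=1+2^{-d-1}a\sum_r\bar\omega_r\,\partial_y\psi_r,\qquad\bar\omega_r=\frac1M\sum_G\omega_{r,G}.$$
Since $a\le h^{\beta+1}$, we have $f\in H^\beta(L_0)$. Under hypothesis $i$,
$$\frac1R\sum_r|\bar\omega_r|=\int|\theta|\,d\nu_i+O_{\mathbb P}(M^{-1/2}+R^{-1/2}),$$
and the remainder is $o_{\mathbb P}(1/\Lambda)$. By (A.2) and Theorem 9, the indices are separated by
$$\Delta=c\,\frac{a}{h\Lambda}\asymp N^{-\rho}\Lambda^{-2-\alpha/d}.$$
It remains to show that the total variation distance between the two laws of the data tends to $0$.

**Step 4: a more informative observation.** Replace the design by a Poisson process $(X^j)$ of intensity $2N$ on the cube. With probability tending to $1$ it has at least $N$ points, and $N$ of them chosen at random reproduce the original design.

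Say that $X^j$ *belongs* to the cell $A$ if $X^j$ or its reflection lies in $A$. Let $u_j$ be the local coordinates of whichever of the two lies in $A$, and put $W_j=\sigma F_A(u_j')$. Call $X^j$ *active* if it lies in $A$ itself and $|u_j|_\infty\le0.4$.

On $\mathcal E$, the map $\Psi(x',\cdot)$ is increasing and fixes the two ends of each cell and of each reflected cell. Also $|Y^j-X_d^j|=o(b)$. There are three cases.

- If $X^j$ belongs to no cell, then $Y^j=X_d^j$.
- If $X^j$ belongs to $A$ and is not active, then $S$ vanishes at $((X^j)',Y^j)$. So $Y^j$ is the unique solution of $y\pm W_j\varphi_A=X_d^j$, where $\varphi_A$ is evaluated at $((X^j)',y)$ or at its reflection. It is a known function of $X^j$ and $W_j$.
- If $X^j$ is active, then $\varphi_A=1$ at $((X^j)',Y^j)$, and
$$Y^j=H_j^{-1}(V_j),\qquad V_j=X_d^j-W_j,\qquad H_j(y)=y+S((X^j)',y). \tag{C.3}$$

With $S$ extended by zero, $H_j$ is an increasing diffeomorphism of $\mathbb R$. So the right side of (C.3) makes sense outside $\mathcal E$ as well, and from now on $Y^j$ denotes this quantity for active points.

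Consider the observation made of the design, the $W_j$ of the inactive points that belong to a cell, and the $Y^j$ of the active points. On $\mathcal E$ it determines the actual data. It therefore suffices to treat this observation, with no conditioning on $\mathcal E$.

**Step 5: extracting independent noise.** Condition on the design, and consider the $n_A$ points belonging to a cell $A$. Almost surely, the distances $d_{jl}=|u_j'-u_l'|_\infty$ lie in $(0,1]$ for $l\ne j$. Put
$$\Gamma_j=\prod_{l\ne j}\frac5{d_{jl}^2}\ \ge1,\qquad\sigma_j^2=\frac{\sigma^2}{\Gamma_j}.$$
We claim that the covariance matrix of these $W_j$ dominates $\operatorname{diag}(\sigma_j^2)$.

For $l\ne j$, take the affine function of a coordinate attaining $d_{jl}$ that equals $1$ at $u_j'$ and $0$ at $u_l'$. Its two coefficients have absolute sum at most $3/(2d_{jl})$. The product of these functions over $l\ne j$ is a polynomial $\sum_\gamma\pi_\gamma(u')^\gamma$. It equals $1$ at $u_j'$ and $0$ at the other points, and $\sum_\gamma|\pi_\gamma|\le\prod_{l\ne j}3/(2d_{jl})$.

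For real numbers $c_l$ we thus have $c_j=\sum_\gamma\pi_\gamma\sum_lc_l(u_l')^\gamma$. The Cauchy–Schwarz inequality gives
$$\operatorname{Var}\Big(\sum_lc_lW_l\Big)=\sigma^2\sum_\gamma\Big(\sum_lc_l(u_l')^\gamma\Big)^2\ge\sigma^2c_j^2\prod_{l\ne j}\frac{4d_{jl}^2}9 .$$
Averaging over $j$ and using $n_A\le2^{n_A-1}$ proves the claim.

We may therefore write, independently in each cell,
$$W_j=W_j^\circ+\sigma_j\zeta_j .$$
Here the $\zeta_j$ are i.i.d. standard Gaussian variables, independent of the design and of $W^\circ$.

Let the side information $\mathcal F$ consist of:

- the design and all the $W_j^\circ$;
- the $W_j$ of the inactive points;
- for each active point, the bin containing $(X_I^j,V_j)$, or $V_j$ itself if there is no such bin, in which case $Y^j=V_j$.

It is independent of $(\theta,\omega)$. Given $\mathcal F$, the unrevealed $V_j$ are independent.

Let $J_r$ be the projection of bin $r$ on the last coordinate. If $(X_I^j,V_j)$ lies in bin $r$, then $H_j$ maps $J_r$ onto itself. On $J_r$ it depends on $\omega$ only through $\omega_{r,G}$, where $G$ is the group below $X^j$.

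Collect the $Y^j$ with a given pair $(r,G)$ in one block. Let $\Pi^\pm$ be its conditional law when $\omega_{r,G}=\pm1$. Given $(\mathcal F,\theta)$, the blocks are independent with laws
$$\frac{1+\theta_r}2\,\Pi^++\frac{1-\theta_r}2\,\Pi^-=(1+\theta_r\lambda)\,\Pi,\qquad\Pi=\frac{\Pi^++\Pi^-}2,\quad|\lambda|\le1 .$$
The quantities $v_{r,G}=\int\lambda^2d\Pi$ lie in $[0,1]$. For fixed $r$ they are independent over $G$, because they involve the points and the Gaussian variables of disjoint sets of cells. To apply Lemma 10, it only remains to bound $\mathbb E\sum_Gv_{r,G}$.

**Step 6: the information in one bin.** We have $v_{r,G}\le\int(\sqrt{d\Pi^+}-\sqrt{d\Pi^-})^2$. This squared Hellinger distance is subadditive over the independent coordinates of the block.

Fix $r$, and let $\mathcal G$ be generated by the design and $W^\circ$. Take an active point such that $X_I^j$ lies in the projection of bin $r$ on the first $k$ coordinates. Let $\mathfrak h_j^2\le2$ be the squared Hellinger distance between the two laws of $Y^j$ given $\mathcal G$ and $V_j\in J_r$. Put $P_j=\mathbb P(V_j\in J_r\mid\mathcal G)$. Then
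$$\mathbb E\sum_Gv_{r,G}\le\mathbb E\sum_jP_j\mathfrak h_j^2, \tag{C.4}$$
where the sum runs over such points.

Let $\phi_j$ be the Gaussian density of $V_j$ given $\mathcal G$, which has variance $\sigma_j^2$. Let $S_j(y)=a\,\psi_r(X_I^j,y)\,w_G((X^j)',y)$. Then $|S_j|\le Ca$ and $|S_j'|\le Ca/\sigma=o(1)$. For $s\in[-1,1]$ define
$$p_s(y)=\phi_j\big(y+sS_j(y)\big)\,\big(1+sS_j'(y)\big),\qquad y\in J_r .$$
Each $p_s$ has mass $P_j$, and the two conditional densities of $Y^j$ are $p_{\pm1}/P_j$. By the Cauchy–Schwarz inequality,
$$P_j\mathfrak h_j^2=\int_{J_r}\big(\sqrt{p_1}-\sqrt{p_{-1}}\big)^2\le\frac12\int_{-1}^1\int_{J_r}(\partial_s\ln p_s)^2\,p_s\,dy\,ds .$$
We have $\partial_s\ln p_s=S_j\cdot(\phi_j'/\phi_j)(y+sS_j)+S_j'/(1+sS_j')$. Change variables to $y+sS_j(y)$, and use $a^2/\sigma_j^2=\Gamma_j/\tau$ and $\Gamma_j\ge1$. Together with $\mathfrak h_j^2\le2$, this gives
$$P_j\mathfrak h_j^2\le C\min\Big(1,\frac{\Gamma_j}\tau\Big)\,\mathbb E\big[(1+\zeta_j^2)\mathbf 1\{V_j\in J_r\}\mid\mathcal G\big].$$
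Given the design, $W_j$ is a centered Gaussian variable with variance at most $C\sigma^2$. Averaging over $W^\circ$ and using the Cauchy–Schwarz inequality once more,
$$\mathbb E\big[P_j\mathfrak h_j^2\mid\text{design}\big]\le\frac C\tau\min(\tau,\Gamma_j)\exp\big(-c\operatorname{dist}(X_d^j,J_r)^2/\sigma^2\big). \tag{C.5}$$

We now sum over the points with the Mecke formula for Poisson processes. Given a point at $x$, the coordinates $u_l'$ of the other points belonging to its cell form a Poisson process on $[-1/2,1/2]^{d-1}$. Its intensity is $4Nb^d\le C/\Lambda$. Every factor of $\Gamma_j$ is at least $1$, so
$$\min(\tau,\Gamma_j)\le\prod_{l\ne j}\min(\tau,5d_{jl}^{-2}).$$
The expectation of this product is at most
$$\exp\Big(\frac C\Lambda\int_{[-1,1]^{d-1}}\min(\tau,5|u'|_\infty^{-2})\,du'\Big)\le\exp\Big(\frac{C\ln\tau}\Lambda\Big)\le C,$$
where we used $d-1\ge2$.

Integrate (C.5) over $x$. The variable $x_I$ ranges over a set of volume $h^k$, and the integral in $x_d$ is $O(h+\sigma)=O(h)$. By (C.4) and (C.1),
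$$\mathbb E\sum_Gv_{r,G}\le C\,\frac{Nh^D}\tau\le C .$$
Lemma 10 now shows that the total variation distance tends to $0$. With Step 3, this proves Theorem 6. ∎

## Appendix D. Proof of Theorem 7

**Upper bound.** Let $p$ be the density of $\mu$. We have
$$\int_0^1\mathbf 1\{\Phi(x',u)\le y\}\,p(x',u)\,du=\int_0^yq(x',v)\,dv .$$
This holds for almost every $(x',y)$ by definition of $q$. It holds everywhere because both sides are continuous, $\Phi$ being continuous and strictly increasing in $u$.

The set $\{u:\Phi(x',u)\le y\}$ is an initial interval. Hence $j$ bisection calls give the left side to within $L2^{-j}$. A difference quotient in $y$ with step $s$, taken inside $[0,1]$, then gives $q(x',y)$ to within $C(s^{\min(\beta,1)}+2^{-j}/s)$. Take $s$ and $2^{-j}$ to be suitable negative powers of $N$. We obtain a function $\tilde q$ with $\|\tilde q-q\|_\infty\le N^{-1-\beta/d}$, each value of which costs $O(\ln N)$ calls.

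Let $n=\lfloor cN/\ln^2N\rfloor$. Piecewise polynomial interpolation of $\tilde q$ at $O(n)$ grid points gives $\hat q$ with $\|\tilde q-\hat q\|_\infty\le\epsilon:=Cn^{-\beta/d}$. For a bounded function $w$ on $[0,1]^d$, define
$$Tw(z)=\int w(x_I,t,y)\,dt-f_{X_I}(x_I)\int w(\tilde x',y)\,d\tilde x' .$$
Then $\delta=\frac12\|Tq\|_1$, and this differs from $\frac12\|T\tilde q\|_1$ by at most $N^{-1-\beta/d}$. The function $T\hat q$ is known without further calls.

For independent uniform variables $z,t,\tilde x'$, put
$$\xi=(\tilde q-\hat q)(x_I,t,y)-f_{X_I}(x_I)\,(\tilde q-\hat q)(\tilde x',y).$$
Then $|\xi|\le(1+L)\epsilon$ and $\mathbb E[\xi\mid z]=T(\tilde q-\hat q)(z)$. Given $z$, take independent copies of $\xi$. Let $\bar\xi_j$ be the mean of the first $2^j$ copies, with $\bar\xi_{-1}=0$, and set
$$\Delta_j=|T\hat q(z)+\bar\xi_j|-|T\hat q(z)+\bar\xi_{j-1}| .$$
We have $\mathbb E\Delta_j^2\le\mathbb E(\bar\xi_j-\bar\xi_{j-1})^2\le C\epsilon^22^{-j}$.

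Let $J=\lceil\log_2n\rceil$. For $0\le j\le J$, let $\bar\Delta_j$ be the mean of $\lceil n2^{-j}\rceil$ independent copies of $\Delta_j$, drawn independently for different $j$. Define
$$\hat\delta^{\rm ch}=\frac12\Big(\|T\hat q\|_1+\sum_{j=0}^J\bar\Delta_j\Big).$$
Its mean is $\frac12\mathbb E|T\hat q(z)+\bar\xi_J|$, which is within $C\epsilon/\sqrt n$ of $\frac12\|T\tilde q\|_1$. Its variance is at most $C\epsilon^2(J+1)/n$. It uses $O(n\ln n)$ values of $\tilde q$, hence at most $N$ calls if $c$ is small. The mean error is at most $Cn^{-1/2-\beta/d}\sqrt{\ln n}$, which is the stated bound.

**Lower bound.** Cut $[0,1]^d$ into $M=b^{-d}$ cubes $A$, with $2N\le M\le CN$. Let $\psi$ be as in Appendix A, and let $\chi_0\ge0$ be a nonzero smooth function with compact support in $(0,1)$. Let $\psi_A$ be the copy of $\psi(z)\prod_i\chi_0(t_i)$ rescaled to $A$. With i.i.d. $\omega_A$ uniform on $\{0,1\}$, put
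$$\Psi=y+b^{\beta+1}\sum_A\omega_A\psi_A .$$
This defines a model in $\mathcal M(\beta,L_0)\cap H^{\beta+1}(L_0)$. Both marginals of $f$ are uniform. Since the $\omega_A$ and $\chi_0$ are nonnegative, (A.1) gives
$$\delta=c_1\,b^\beta\,\frac1M\sum_A\omega_A$$
for a constant $c_1>0$.

The map $(x',y)\mapsto(x',\Psi(x',y))$ preserves each cube. A call in $A$ therefore reveals at most $\omega_A$. After $N$ adaptive calls, at least $M/2$ coefficients are unrevealed, and they are conditionally i.i.d. uniform on $\{0,1\}$. Their sum is at mean distance at least $c\sqrt M$ from any constant. The mean error is thus at least $cb^\beta M^{-1/2}\ge cN^{-1/2-\beta/d}$. ∎

## References

[1] E. Borgonovo, A new uncertainty importance measure, Reliab. Eng. Syst. Saf. 92 (2007).

[2] P. Wei, Z. Lu, X. Yuan, Monte Carlo simulation for moment-independent sensitivity analysis, Reliab. Eng. Syst. Saf. 110 (2013).

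[3] E. Plischke, E. Borgonovo, C. L. Smith, Global sensitivity measures from given data, European J. Oper. Res. 226 (2013).

[4] E. Borgonovo, G. B. Hazen, E. Plischke, A common rationale for global sensitivity measures and their estimation, Risk Anal. 36 (2016).

[5] A. A. Ding, Y. Li, Copula correlation: an equitable dependence measure and extension of Pearson's correlation, arXiv:1312.7214.

[6] P. Derennes, J. Morio, F. Simatos, A nonparametric importance sampling estimator for moment independent importance measures, Reliab. Eng. Syst. Saf. 187 (2019).

[7] O. Lepski, A. Nemirovski, V. Spokoiny, On estimation of the $L_r$ norm of a regression function, Probab. Theory Related Fields 113 (1999).

[8] T. T. Cai, M. G. Low, Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional, Ann. Statist. 39 (2011).

[9] J. Jiao, Y. Han, T. Weissman, Minimax estimation of the $L_1$ distance, IEEE Trans. Inform. Theory 64 (2018).

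[10] E. Borgonovo, W. Castaings, S. Tarantola, Model emulation and moment-independent sensitivity analysis: an application to environmental modelling, Environ. Model. Softw. 34 (2012).

[11] L. Devroye, T. Felber, M. Kohler, Estimation of a density using real and artificial data, IEEE Trans. Inform. Theory 59 (2013).

[12] T. Felber, M. Kohler, A. Krzyżak, Adaptive density estimation based on real and artificial data, J. Nonparametr. Stat. 27 (2015).

[13] N. S. Bakhvalov, On the approximate calculation of multiple integrals (1959); English translation in J. Complexity 31 (2015).

[14] J. Blanchet, H. Chen, Y. Lu, L. Ying, When can regression-adjusted control variates help? Rare events, Sobolev embedding and minimax optimality, arXiv:2305.16527.

[15] M. B. Giles, T. Nagapetyan, K. Ritter, Multilevel Monte Carlo approximation of distribution functions and densities, SIAM/ASA J. Uncertain. Quantif. 3 (2015).

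[16] L. Wang, L. D. Brown, T. T. Cai, M. Levine, Effect of mean on variance function estimation in nonparametric regression, Ann. Statist. 36 (2008).

[17] O. Davydov, R. Schaback, Minimal numerical differentiation formulas, Numer. Math. 140 (2018).

[18] D. Krieg, E. Novak, M. Sonnleitner, Recovery of Sobolev functions restricted to iid sampling, Math. Comp. 91 (2022).

[19] M. B. Giles, Multilevel Monte Carlo methods, Acta Numer. 24 (2015).
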